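\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem,palatino}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathds{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dps}{\|\partial_S p\|_\infty}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{\textbf{The size of the weak interconnection regime\\ for the elapsed time model with learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the elapsed time network with learning of Salort and Torres, for Lipschitz firing rates with $p_*\one_{\{s>s_*\}}\le p\le p_\infty$. When $\Lambda=p_\infty/p_*+(p_\infty s_*)^2$ is large, we show that the interconnection strength below which all such networks relax to equilibrium is $1/\Lambda$, up to a universal factor. Below $c/\Lambda$ we prove exponential convergence for static inputs, and the slow learning limit with a first order error for inputs that are Lipschitz in time. The range given by Doeblin's theory is exponentially small in $p_\infty s_*$. Conversely, we construct a network of strength at most $C/\Lambda$, with an inhibitory rate, a static inhomogeneous input and Hebbian learning, that oscillates forever for an open set of initial data whenever learning is slow enough. Its formal slow learning limit converges to equilibrium, and describes neither the activity nor the learned kernel. Thus inhibition enlarges the weak interconnection regime by at most a constant factor, whereas it was conjectured to remove the restriction altogether.
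\end{abstract}

\section{Introduction}

The elapsed time model describes a population of neurons through the time since their last discharge. Its convergence to equilibrium for weak interconnections has been obtained by Pakdaman et al.\ in \cite{PPS} with entropy methods, by Mischler and Weng in \cite{MW} with spectral methods and by Ca\~nizo and Yolda\c{s} in \cite{CY} with Doeblin's theory. More recently, Perthame et al.\ proved in \cite[Theorem 1.1]{PRS} that a homogeneous inhibitory network without delay, with a bounded rate that is Lipschitz in the activity and bounded below by a positive constant, converges for every strength of the interconnections.

Salort and Torres added in \cite{ST} a position $x$ in a bounded domain $\Omega$ and a connectivity kernel $w$ that learns. Their system reads
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\varepsilon\partial_t n+\partial_s n+p(s,S(t,x))\,n=0,\\
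&N(t,x)\coloneqq n(t,0,x)=\textstyle\int_0^\infty p(s,S(t,x))\,n(t,s,x)\,ds,\\
&S(t,x)=\textstyle\int_\Omega w(t,x,y)N(t,y)\,dy+I(t,x),\\
&\partial_t w(t,x,y)=-w(t,x,y)+\gamma\, G(N(t,x),N(t,y)).
\end{aligned}
\right.
\end{equation}
Here $n$ is the density of neurons with elapsed time $s\ge0$, $N$ is the activity, $S$ is the stimulation and $I$ is a bounded continuous input. The learning rule $G$ is smooth and bounded with bounded gradient, and $\gamma>0$. The Hebbian rule is $G(N,N')=NN'$, truncated outside the range of the activity. The initial data $n_0\in\C_b(\Omega,L^1_s)$ and $w_0\in\C_b(\Omega\times\Omega)$ are non-negative, and the conserved mass $g(x)=\int n_0\,ds$ satisfies $\int_\Omega g=1$. We always assume
\begin{equation}\label{H}
p\in W^{1,\infty}((0,\infty)\times\R),\qquad p_*\one_{\{s>s_*\}}\le p\le p_\infty,\qquad p_*>0,\quad s_*\ge0,
\end{equation}
and we call the network inhibitory if $\partial_Sp\le0$.

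Learning is slow when $\varepsilon$ is small. The \emph{limit system} is \eqref{sys} with $\varepsilon=0$, the initial condition on $n$ being replaced by $\int n\,ds=g$. Its solutions, which we write with a bar, satisfy
\begin{equation}\label{F}
\bar n=\bar N e^{-\int_0^sp(u,\bar S)du},\qquad \bar N=gF(\bar S),\qquad F(S)\coloneqq\Big(\int_0^\infty e^{-\int_0^sp(u,S)du}\,ds\Big)^{-1}.
\end{equation}

For weak interconnections, convergence to equilibrium is proved in \cite[Section 4]{ST}. With a refractory period $s_*>0$, both that proof and the one in \cite{CY} need a strength of order at most $(p_*/p_\infty)e^{-2p_\infty s_*}$. Convergence to the limit system is proved in \cite[Section 5]{ST} for $s_*=0$ and left open for $s_*>0$. In \cite[Section 6]{ST} it is conjectured that, for inhibitory networks, both results hold without any smallness condition.

Here we determine how far the smallness condition can be relaxed. We use the dimensionless numbers
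\begin{equation}\label{kappa}
\begin{gathered}
\kappa\coloneqq\|g\|_\infty\dps\Big(|\Omega|\max\{\|w_0\|_\infty,\gamma\|G\|_\infty\}+2\gamma\|F\|_\infty\|\nabla G\|_\infty\Big),\\
\Lambda\coloneqq\frac{p_\infty}{p_*}+(p_\infty s_*)^2 .
\end{gathered}
\end{equation}
The number $\kappa$ is the strength of the interconnections. For a homogeneous network with fixed connectivity it is the Lipschitz constant of the rate with respect to the activity. If $\kappa<1$, system \eqref{sys} has a unique global solution, by the contraction argument of \cite[Theorem 1]{ST} and the bound $|w|\le\max\{\|w_0\|_\infty,\gamma\|G\|_\infty\}$.

We prove that both convergence results hold for $\kappa\le c/\Lambda$, with a static input for the first and an input Lipschitz in time for the second. For every triple $(p_*,p_\infty,s_*)$ with $\Lambda$ large, we prove that both fail for some inhibitory Hebbian network with $\kappa\le C/\Lambda$ and $\varepsilon$ small. The constants $c$ and $C$ are universal. In the example the input depends strongly on position, the rate is not monotone in $s$, and the oscillation has a small amplitude that does not depend on $\varepsilon$.

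For $s_*=0$, a sufficient condition of order $p_*/p_\infty$ is already known for homogeneous networks, see \cite[Theorem 3.2]{PRS}, and this ratio also appears in the entropy estimates of \cite{ST}. The main new point in that case is its optimality among inhibitory networks. Oscillations of inhibitory elapsed time networks are obtained in \cite{PRS} by means of a large delay, while \eqref{sys} has no delay. Oscillations caused by heterogeneity have been observed in a different spiking model by di Volo and Destexhe in \cite{dVD}.

We work with a Volterra equation for the activity, as done by Cormier et al.\ in \cite{CTV} and C\'aceres et al.\ in \cite{CCT}. Its kernel is estimated by a splitting in the spirit of Stone's decomposition \cite{Stone}; other explicit bounds in the renewal theorem were obtained by Bardet et al.\ in \cite{BCF}. The example relies on the resonances in the linear response of regularly firing neurons, described by Gerstner in \cite{Ge}.

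In section \ref{s:lin} we bound the total response of a population to a perturbation by $C\Lambda$. We deduce the convergence to equilibrium in section \ref{s:conv} and the slow learning limit in section \ref{s:slow}. In section \ref{s:osc} we construct the oscillating network. Throughout, $c$ and $C$ denote universal positive constants, while $C'$ may depend on the coefficients and the data.

\section{The linear problem}\label{s:lin}

\subsection{Duhamel's formula}

For a bounded measurable rate $r(t,s)\ge0$, consider
\begin{equation}\label{lin}
\partial_tn+\partial_sn+rn=0,\qquad N(t)\coloneqq n(t,0)=\int_0^\infty rn\,ds.
\end{equation}
Its propagator $P_{t,\tau}$ acts on finite measures and preserves mass and positivity. Hence it does not increase the total variation norm $\|\cdot\|$.

Suppose that $p_*\one_{\{s>s_*\}}\le r\le p_\infty$. The Doeblin argument of \cite{CY} allows $r$ to depend on time. Indeed, starting from a probability measure at time $\tau$, we have $N(t)\ge p_*e^{-p_\infty(t-\tau)}$ for $t>\tau+s_*$, so that $n(\tau+s_*+1,\cdot)\ge p_*e^{-p_\infty(s_*+1)}\one_{(0,1)}$. Therefore, with $C',\lambda'>0$ depending only on $(p_*,p_\infty,s_*)$,
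\begin{equation}\label{doeblin}
\|P_{t,\tau}\nu\|\le C'e^{-\lambda'(t-\tau)}\|\nu\|\qquad\text{if $\nu$ has zero mass.}
\end{equation}
These constants will not enter the condition on $\kappa$.

Set $K_s(t,\tau)\coloneqq\langle r(t),P_{t,\tau}(\delta_0-\delta_s)\rangle$. This is the change of activity at time $t$ caused by forcing a neuron of age $s$ to fire at time $\tau$. If $n$ solves \eqref{lin} with the rate $r+q$ in place of $r$, Duhamel's formula gives
\begin{align}
n(t)&=P_{t,0}n(0)+\int_0^t\!\!\int_0^\infty (qn)(\tau,s)\,P_{t,\tau}(\delta_0-\delta_s)\,ds\,d\tau,\label{duhn}\\
N(t)&=\langle r(t),P_{t,0}n(0)\rangle+\int_0^\infty(qn)(t,s)\,ds+\int_0^t\!\!\int_0^\infty(qn)(\tau,s)K_s(t,\tau)\,ds\,d\tau.\label{duhN}
\end{align}

\subsection{The total response}

Let now $r=r(s)$, with $p_*\one_{\{s>s_*\}}\le r\le p_\infty$. We write $P_t=P_{t,0}$, $H=\one_{[0,\infty)}$ and
\[
E(s)=e^{-\int_0^sr},\qquad f=rE,\qquad f_s(t)=\frac{f(s+t)}{E(s)},\qquad m=\int_0^\infty E,\qquad U=\sum_{j\ge0}f^{j},
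\]
where powers are convolution powers and $f^0=\delta_0$. Then $U*(\delta_0-f)=\delta_0$, $U*E=H$ and $K_s(t,\tau)=K_s(t-\tau)$, with $K_s=U*(f-f_s)$. For $M\coloneqq s_*+1/p_*$ we have
\begin{equation}\label{basic}
\frac{E(s+t)}{E(s)}\le e^{-p_*(t-s_*)_+},\qquad \int_s^\infty E\le ME(s),\qquad \frac1m\le p_\infty,\qquad p_\infty M\le2\Lambda .
\end{equation}
The measures on $[0,\infty)$ with finite norm $\|\nu\|_\lambda\coloneqq\int e^{\lambda t}|\nu|(dt)$ form a Banach algebra under convolution.

\begin{thm}[Bound on the total response]\label{t:ren}
There are universal constants $c_*,C>0$ with the following property. For $0\le\lambda\le\lambda_*\coloneqq c_*\big(p_*^{-1}+p_\infty^2s_*^3\big)^{-1}$ and every finite measure $\nu$ on $[0,\infty)$,
\begin{equation}\label{ren}
\|U*\nu\|_\lambda\le C\Lambda\|\nu\|_\lambda+\frac4m\|H*\nu\|_\lambda .
\end{equation}
Moreover $\|K_s\|_{\lambda_*}\le C\Lambda$ for all $s\ge0$.
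\end{thm}

The factor $(p_\infty s_*)^2$ in $\Lambda$ comes from the next lemma, which requires no regularity of $f$.

\begin{lem}\label{l:smooth}
Let $f\le p_\infty$ be a probability density with $\int_0^Lf\ge\frac12$. Then for $k\ge1$ and $|u|\le L$,
\[
\|f^k-\delta_u*f^k\|\le 144\,p_\infty L/\sqrt k .
\]
\end{lem}

\begin{proof}
The function $\omega(u)=\|f^k-\delta_u*f^k\|$ is continuous, even and subadditive, and $\omega(0)=0$. Let $\bar\omega=\max_{[0,L]}\omega$ and $A_y=\{|u|\le L:\omega(u)\le y\}$ for $y>0$. For each integer $0\le j\le\bar\omega/(3y)$, choose $u_j\in[0,L]$ with $\omega(u_j)=3jy$. On $u_j+A_y$ we have $|\omega-3jy|\le y$, so these sets are disjoint subsets of $[-L,2L]$. Hence $|A_y|\le9Ly/\bar\omega$.

Next we use the Bernoulli splitting of Mineka \cite{Mi}, see also \cite{MR}. Let $h_u=\min\{f,f(\cdot+u)\}$ and $\ell(u)=\int h_u\le1$. Since $f\ge h_u*\frac12(\delta_0+\delta_u)$, the law $f^k$ is a mixture of translates of $(\frac12\delta_0+\frac12\delta_u)^{B}$, where $B$ is binomial with parameters $(k,\ell(u))$. A symmetric binomial law with $B$ trials is unimodal, with largest atom at most $(B+1)^{-1/2}$. Thus
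\[
\omega(u)\le2\,\mathbb E(B+1)^{-1/2}\le 2\big(\mathbb E(B+1)^{-1}\big)^{1/2}\le 2/\sqrt{k\ell(u)} .
\]
Finally $h_u\ge f\,f(\cdot+u)/p_\infty$, and therefore
\[
\frac1{4p_\infty}\le\int_{-L}^L\ell(u)\,du=\int_0^1\big|\{|u|\le L:\ell(u)>a\}\big|\,da\le\int_0^1\big|A_{2/\sqrt{ka}}\big|\,da\le\frac{36L}{\bar\omega\sqrt k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{t:ren}]
Since $s_*\le p_*^{-1}+p_\infty^2s_*^3$, we may assume $\lambda M\le\frac14$. Integration by parts and \eqref{basic} give $\|E\|_\lambda\le m+\lambda M\|E\|_\lambda$. Hence $\|E\|_\lambda\le2m$ and $\|f\|_\lambda=1+\lambda\|E\|_\lambda\le1+2\lambda m$.

Split $E=E_-+E_+$ with $E_-=E\one_{\{s\le s_*\}}$, and let $m_\pm=\int E_\pm$. The function $\tilde f=f-p_*E_+$ satisfies $0\le\tilde f\le f$ and has mass $1-p_*m_+$. We choose an integer $k$ so that
\[
R\coloneqq(E_--m_-\delta_0)*f^k\qquad\text{satisfies}\qquad\|R\|\le m/2 .
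\]
If $m_-\le m/4$, we take $k=0$. Otherwise $1/p_\infty\le m<4s_*$, so $\int_0^{8s_*}f\ge\frac12$ by Markov's inequality, and lemma \ref{l:smooth} allows us to take $k=\lceil(2304\,p_\infty s_*)^2\rceil$. In both cases $k\le C(p_\infty s_*)^2$ and $mk\le Cp_\infty^2s_*^3$. For $c_*$ small enough we obtain
\begin{gather*}
\|R\|_\lambda\le\frac m2+2m\big(e^{\lambda s_*+2\lambda mk}-1\big)\le\frac{5m}8,\qquad
\|\tilde f\|_\lambda\le1-p_*m_++2\lambda m\le1-p_*m_++\frac{p_*m}8,\\
\|(E_--m_-\delta_0)*f^j\|_\lambda\le3m\qquad(0\le j\le k).
\end{gather*}
Now consider the measure
\begin{align*}
D&\coloneqq(1+p_*m_-)\delta_0-\tilde f+p_*R\\
&\phantom{:}=(\delta_0-f)+p_*E-p_*(E_--m_-\delta_0)*(\delta_0-f^k).
\end{align*}
By the first expression and a Neumann series, $D$ is invertible and $\|D^{-1}\|_\lambda\le4/(p_*m)$. By the second one,
\[
U*D=\delta_0+p_*H-p_*(E_--m_-\delta_0)*\sum_{j<k}f^j .
\]
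Writing $U*\nu=D^{-1}*(U*D)*\nu$, we get
\[
\|U*\nu\|_\lambda\le\Big(\frac4{p_*m}+12k\Big)\|\nu\|_\lambda+\frac4m\|H*\nu\|_\lambda,
\]
which implies \eqref{ren}. Finally, \eqref{basic} gives $\|E(s+\cdot)/E(s)\|_\lambda\le4M$, hence $\|f_s\|_\lambda\le2$ and $\|H*(f-f_s)\|_\lambda\le8M$. The bound on $K_s$ follows because $M/m\le2\Lambda$.
\end{proof}

\section{Convergence to equilibrium}\label{s:conv}

In this section and the next, the sign of $\partial_Sp$ is arbitrary.

\begin{thm}[Long term behavior for $\kappa\le c/\Lambda$]\label{t:conv}
There is a universal $c>0$ with the following property. Assume \eqref{H}, $I=I(x)$ and $\kappa\le c/\Lambda$. Then \eqref{sys} has a unique stationary state $(n^*,N^*,S^*,w^*)$ with mass $g$. For every $\varepsilon>0$ there is $C'$ such that, with $\lambda=\min\{\lambda_*/\varepsilon,1/2\}$,
\[
\|n(t)-n^*\|_{L^\infty_xL^1_s}+\|w(t)-w^*\|_\infty\le C'e^{-\lambda t}\big(\|n_0-n^*\|_{L^\infty_xL^1_s}+\|w_0-w^*\|_\infty\big)\qquad\forall t\ge0.
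\]
\end{thm}

We first estimate the feedback through the kernel. For $T>0$ and $0\le\lambda\le\frac12$, write
\[
[u]\coloneqq\sup_{x\in\Omega}\int_0^Te^{\lambda t}|u(t,x)|\,dt .
\]

\begin{lem}\label{l:feed}
Let $(n,N,S,w)$ solve \eqref{sys}. Let $(\bar n,\bar N,\bar S,\bar w)$ solve the limit system with the same $I$ and $g$, and with a bounded initial kernel $\bar w_0$. Then, for $t\le T$,
\begin{gather*}
e^{\lambda t}\|w(t)-\bar w(t)\|_\infty\le\|w_0-\bar w_0\|_\infty+2\gamma\|\nabla G\|_\infty[N-\bar N],\\
\|g\|_\infty\dps[S-\bar S]\le2\kappa[N-\bar N]+C'\|w_0-\bar w_0\|_\infty ,
\end{gather*}
with $C'$ independent of $T$.
\end{lem}

\begin{proof}
The learning equation gives
\[
|w-\bar w|(t,x,y)\le e^{-t}\|w_0-\bar w_0\|_\infty+\gamma\|\nabla G\|_\infty\int_0^te^{\tau-t}\big(|N-\bar N|(\tau,x)+|N-\bar N|(\tau,y)\big)d\tau .
\]
This proves the first inequality, and also
\[
\int_0^Te^{\lambda t}|w-\bar w|\,dt\le2\|w_0-\bar w_0\|_\infty+4\gamma\|\nabla G\|_\infty[N-\bar N].
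\]
The second inequality follows from $S-\bar S=\int w(N-\bar N)\,dy+\int(w-\bar w)\bar N\,dy$ and $\int\bar N\,dy\le\|F\|_\infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:conv}]
By \eqref{basic}, applied to $r=p(\cdot,S)$, we have $\int sE\,ds\le Mm$. Hence
\begin{equation}\label{Fprime}
|F'(S)|\le F(S)^2\,\dps\int_0^\infty sE(s)\,ds\le2\Lambda\dps .
\end{equation}
As in \cite[Section 3]{ST}, stationary states correspond to fixed points in $\C_b(\Omega)$ of
\[
S\mapsto I+\gamma\int_\Omega G\big(N(\cdot),N(y)\big)N(y)\,dy,\qquad N=gF(S).
\]
This map has Lipschitz constant at most $2\Lambda\kappa<1$, so the stationary state exists and is unique.

Fix $x$ and apply \eqref{duhN} in the time variable $t/\varepsilon$, with $r=p(\cdot,S^*(x))$ and $q=p(\cdot,S)-r$. We have $\int|q|n\,ds\le\|g\|_\infty\dps|S-S^*|$. Since $n_0-n^*$ has zero mass,
\[
\langle r,P_tn_0\rangle-N^*=-\int_0^\infty(n_0-n^*)(s)K_s(t)\,ds .
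\]
As $\varepsilon\lambda\le\lambda_*$, theorem \ref{t:ren} and Fubini's theorem yield
\[
[N-N^*]\le C\Lambda\varepsilon\|n_0-n^*\|_{L^\infty_xL^1_s}+C\Lambda\|g\|_\infty\dps[S-S^*].
\]
We insert lemma \ref{l:feed} and choose $c$ so that $2C\Lambda\kappa\le\frac12$. Then $[N-N^*]$ and $\dps[S-S^*]$ are at most $C'$ times the initial distance, uniformly in $T$. The estimate for $w$ follows from lemma \ref{l:feed}.

Finally, $n-n^*$ is transported with damping $r$, source $-qn$ and boundary value $N-N^*$. The method of characteristics and \eqref{basic} give
\[
\|n(t)-n^*\|_{L^1_s}\le e^{p_*s_*}\Big(e^{-p_*t/\varepsilon}\|n_0-n^*\|_{L^1_s}+\frac1\varepsilon\int_0^te^{-p_*(t-\tau)/\varepsilon}\big(|N-N^*|+\|qn\|_{L^1_s}\big)d\tau\Big),
\]
and we conclude because $\lambda\le p_*/\varepsilon$.
\end{proof}

\section{Slow learning dynamics}\label{s:slow}

The same condition justifies the limit $\varepsilon\to0$, also in the presence of a refractory period. We write $(n^\varepsilon,N^\varepsilon,S^\varepsilon,w^\varepsilon)$ for the solution of \eqref{sys}.

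\begin{thm}[Slow learning limit for $\kappa\le c/\Lambda$]\label{t:slow}
There is a universal $c>0$ with the following property. Assume \eqref{H}, $\partial_tI\in L^\infty$ and $\kappa\le c/\Lambda$. Then the limit system has a unique solution with $\bar w(0)=w_0$. For $\varepsilon$ small enough and all $T>0$,
\[
\sup_{x\in\Omega}\int_0^T\big(\|n^\varepsilon-\bar n\|_{L^1_s}+|N^\varepsilon-\bar N|\big)\,dt+\sup_{t\le T}\|w^\varepsilon(t)-\bar w(t)\|_\infty\le C'\varepsilon(1+T),
\]
with $C'$ independent of $\varepsilon$ and $T$.
\end{thm}

\begin{proof}
For $\|w\|_\infty\le2\max\{\|w_0\|_\infty,\gamma\|G\|_\infty\}$, the map $S\mapsto I+\int w\,gF(S)\,dy$ is a contraction by \eqref{Fprime}. Its fixed point is a Lipschitz function of $(w,I)$. The limit system is thus a Lipschitz differential equation for $\bar w$, and the a priori bound on $\bar w$ makes its solution global. Moreover $\partial_t\bar S$ is bounded.

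Fix $x$ and pass to the fast time $t/\varepsilon$, still denoted by $t$. The rate $r(t,s)=p(s,\bar S(\varepsilon t,x))$ satisfies $|\partial_tr|\le C'\varepsilon$. We compare its kernel $K_s(t,\tau)$ with the kernel of the frozen rate $r(\tau,\cdot)$. By \eqref{duhn} and \eqref{doeblin}, they differ by at most
\[
C'\min\big\{\varepsilon(1+t-\tau)^2,\ e^{-\lambda'(t-\tau)}\big\}.
\]
The integral of this quantity over $t>\tau$ tends to $0$ with $\varepsilon$. So theorem \ref{t:ren} gives, for small $\varepsilon$ and uniformly in $s,\tau,x$,
\begin{equation}\label{slowK}
\int_\tau^\infty|K_s(t,\tau)|\,dt\le C\Lambda .
\end{equation}

The function $\bar n$ solves \eqref{lin} with the source $\partial_t\bar n$. This source has zero mass, and $|\partial_t\bar n|\le C'\varepsilon(1+s)e^{-p_*s}$ by \eqref{F}. Hence \eqref{doeblin} gives
\begin{equation}\label{track}
\|P_{t,0}n_0-\bar n(t)\|\le C'\big(e^{-\lambda't}+\varepsilon\big).
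\end{equation}
We insert \eqref{slowK} and \eqref{track} in \eqref{duhN}, with $q=p(\cdot,S^\varepsilon)-r$, and return to the original time. With $\lambda=0$ in the definition of $[\,\cdot\,]$, we obtain
\[
[N^\varepsilon-\bar N]\le C'\varepsilon(1+T)+C\Lambda\|g\|_\infty\dps[S^\varepsilon-\bar S].
\]
For $c$ small, lemma \ref{l:feed} now bounds $[N^\varepsilon-\bar N]$, $\dps[S^\varepsilon-\bar S]$ and $\|w^\varepsilon-\bar w\|_\infty$ by $C'\varepsilon(1+T)$. The bound on $n^\varepsilon-\bar n$ follows from \eqref{duhn}, \eqref{doeblin} and \eqref{track}.
\end{proof}

\section{Oscillations for weak inhibitory interconnections}\label{s:osc}

We now show that the order $1/\Lambda$ in theorems \ref{t:conv} and \ref{t:slow} cannot be improved, even for inhibitory networks with Hebbian learning.

\begin{thm}[Failure of both limits for $\kappa\le C/\Lambda$]\label{t:osc}
There are universal constants $\Lambda_0,C$ with the following property. Let $0<p_*\le p_\infty$ and $s_*\ge0$ satisfy $\Lambda\ge\Lambda_0$, and let $\Omega=(0,1)$, $g\equiv1$. Then there exist
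\begin{itemize}[nosep]
\item a smooth rate $p$ satisfying \eqref{H} and $\partial_Sp\le0$, and a smooth input $I(x)>0$,
\item a number $\gamma>0$ and a rule $G$ with $G(N,N')=NN'$ on a square $[0,N_\infty]^2$,
\item a non-empty set $\mathcal O$ of initial data, open for the norm of $L^\infty_xL^1_s\times L^\infty_{x,y}$ among the data with mass $g$,
\end{itemize}
and numbers $\varepsilon_0,c_0,T_0>0$, such that for all data in $\mathcal O$ we have $\kappa\le C/\Lambda<1$ and the following holds for $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=(\alph*)]
\item The activities $N^\varepsilon$ and $\bar N$ stay in $[0,N_\infty]$, so the learning is exactly Hebbian.
\item The stationary state is unique, and $w^*(x,y)=\gamma N^*(x)N^*(y)$. The limit system has a unique solution, which converges exponentially to this state.
\item The total activity oscillates forever: for all $t\ge0$ and all $a\in\R$,
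\[
\frac1{\varepsilon T_0}\int_t^{t+\varepsilon T_0}\Big|\int_\Omega N^\varepsilon(\tau,x)\,dx-a\Big|\,d\tau\ge c_0 .
\]
\item For all $t\ge1$, the kernel $w^\varepsilon(t)$ is at distance at least $c_0$ in $L^1_{x,y}$ from every kernel of the form $w_1(x)w_2(y)$.
\end{enumerate}
\end{thm}

By (c), $N^\varepsilon(t)$ has no limit in $L^1_x$ as $t\to\infty$. Also, for any $T>0$, no sequence $N^\varepsilon$ with $\varepsilon\to0$ converges in $L^1((0,T)\times\Omega)$, since its integral in $x$ would then be approximated by step functions of mesh $\varepsilon T_0$. By (b) and (d), $\|w^\varepsilon(t)-\bar w(t)\|_{L^1_{x,y}}\ge c_0/2$ after a time independent of $\varepsilon$. So the limit system is wrong even for the slow variable.

The input will divide $\Omega$ into populations with slightly different firing periods. A neuron that is sensitive to $S$ just before its discharge is delayed by inhibition. A neuron that is sensitive just after its discharge is advanced, because it avoids an early reset. We combine these two effects into a positive feedback at one frequency.

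\subsection{A family of resonant neurons}

Let $\rho\ge2$, $b\in(0,1]$ and $L\in[6,7]$, and set
\[
\sigma=\rho/b,\qquad\mu=1/(4\pi\rho^2),\qquad\mathcal E_\sigma(t)=\sigma e^{-\sigma t}\one_{\{t>0\}} .
\]
Consider a neuron that fires at rate $\sigma$ while active and that, after each discharge, becomes silent for a time $L$ with probability $b$. It fires regularly if $b=1$ and in bursts if $b$ is small. These two cases will account for the two terms of $\Lambda$. In the notation of section \ref{s:lin},
\[
f=\mathcal E_\sigma*\big((1-b)\delta_0+b\delta_L\big),\qquad E(s)=(1-b)e^{-\sigma s}+be^{-\sigma(s-L)_+},\qquad m=b(L+1/\rho),
\]
and the firing rate is
\[
r_L=h\,\one_{\{s\le L\}}+\sigma\one_{\{s>L\}},\qquad h(s)=\frac{\sigma(1-b)e^{-\sigma s}}{(1-b)e^{-\sigma s}+b}\le\sigma-\rho .
\]
We normalize the activity as $A\coloneqq2\pi bN$. The equilibrium is $n_L=E/m$, with normalized activity $A_L=2\pi/(L+1/\rho)$. For a bounded function $a(s)$ we define the response kernel
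\begin{equation}\label{chi}
\chi_{L,a}\coloneqq2\pi b\int_0^\infty a(s)n_L(s)\,(\delta_0+K_s)\,ds .
\end{equation}

\begin{lem}\label{l:resp}
Fix bounded functions $a_1,\dots,a_J$ and let $0<\eta\le1$. Let $n$ solve \eqref{lin}, starting from $n_L$, with a bounded non-negative rate
\[
r_L(s)+\eta\sum_ja_j(s)v_j(t)+\tilde q(t,s),\qquad|v_j|\le2,\qquad\int|\tilde q|\,n\,ds\le2\eta^2 .
\]
Extend $v_j$ by $0$ before the starting time. Then at all later times
\[
|A-A_L|\le C_\rho\eta,\qquad\Big|A-A_L-\eta\sum_j\chi_{L,a_j}*v_j\Big|\le C_\rho\eta^2,
\]
where $C_\rho$ depends only on $\rho$ and the $a_j$, and in particular not on $b$.
\end{lem}

\begin{proof}
Whatever its initial age, a neuron with rate $r_L$ is active at some time in $[0,7]$, and it leaves the active state at rate $b\sigma=\rho$. Its mean firing rate is therefore at least $\sigma e^{-8\rho}$ at all times in $[7,8]$. So $P_8\nu\ge\sigma e^{-8\rho}e^{-\sigma s}\one_{(0,1)}(s)$ for every probability measure $\nu$, and this lower bound has mass at least $e^{-8\rho}/2$. Doeblin's argument gives
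\[
\|P_t(\delta_0-\delta_s)\|\le C_\rho e^{-t/C_\rho},\qquad b|K_s(t)|\le\rho\,C_\rho e^{-t/C_\rho},
\]
uniformly in $s,b,L$. By \eqref{duhn}, $\|n-n_L\|\le C_\rho\eta$. Thus, if $q$ is the whole perturbation of $r_L$, we have $\|qn\|\le C_\rho\eta$ and $\|qn-\eta\sum_ja_jv_jn_L\|\le C_\rho\eta^2$. Both claims now follow from \eqref{duhN}.
\end{proof}

For large $\rho$, the firing phase diffuses slowly on a circle. We describe this with the heat kernel
\[
\Gamma_\tau(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}e^{-k^2\tau+\ii k\theta}=\sum_{j\in\mathbb Z}\frac{e^{-(\theta-2\pi j)^2/(4\tau)}}{\sqrt{4\pi\tau}} .
\]
For $\Delta\in\R$ and $a\in\C_c^\infty(0,2\pi)$, let
\[
Y_{\Delta,a}(\tau,\theta)\coloneqq\int_0^{2\pi}a(s)\big(\Gamma_\tau(\theta-\Delta\tau)-\Gamma_\tau(\theta+s-\Delta\tau)\big)\,ds .
\]
This function has zero mean in $\theta$, and $|Y_{\Delta,a}|\le C_a\tau^{-1/2}e^{-\tau/2}$, where $C_a$ depends only on $a$.

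\begin{lem}\label{l:res}
Fix $\Delta$ and $a$ as above. Let $L=2\pi(1+\mu\Delta)-1/\rho$ and $\chi=\chi_{L,a}$. For $\rho$ large we have $\mu\|\chi\|_{c\mu}\le C_a$. Moreover, as $\rho\to\infty$,
\[
\mu\,\big\|\chi-Y_{\Delta,a}(\mu t,t)\,dt\big\|\to0,\qquad\mu\sup_{t\ge0}\big|\chi([0,t])\big|\to0 .
\]
All three statements are uniform in $b\in(0,1]$.
\end{lem}

\begin{proof}
Since $\delta_0+K_s=U*(\delta_0-f_s)$, we have $\chi=bU*\nu$ with
\[
\nu=\frac{A_L}b\int a(s)\big(E(s)\delta_0-f(s+\cdot)\big)\,ds .
\]
For $\rho$ large and $s$ in the support of $a$, we have $s<L$ and $b^{-1}e^{-\sigma s}\le e^{-\rho s}$. It follows from the formulas for $E$ and $f$ that, uniformly in $b$,
\[
\int e^t|\nu|(dt)\le C_a,\qquad\|\nu-\nu_a\|\to0,\qquad\text{where }\nu_a\coloneqq\int a(s)(\delta_0-\delta_{2\pi-s})\,ds .
\]
As $\nu$ has zero mass, also $|H*\nu|(t)\le C_ae^{-t}$. The Laplace transform of $bU$ at $z>0$ is $(\rho+bz)/(\rho+z-\rho e^{-zL})$. Therefore
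\begin{equation}\label{series}
\chi=\sum_{j\ge0}V*(\delta_L*\mathcal E_\rho)^j*\nu,\qquad V=b\delta_0+(1-b)\mathcal E_\rho .
\end{equation}
Here $\sum_j(\delta_L*\mathcal E_\rho)^j$ is the renewal measure of the rate $\rho\one_{\{s>L\}}$, for which $\Lambda\le C/\mu$ and $\lambda_*\ge c\mu$. So \eqref{ren} gives $\mu\|\chi\|_{c\mu}\le C_a$.

To prove the first limit, fix $0<\tau_0<\tau_1$. The mass of $\mu|\chi|$ on $\{\mu t>\tau_1\}$ is at most $C_ae^{-c\tau_1}$. Its mass on $\{\mu t<\tau_0\}$ is at most $C_a(\mu+\tau_0)$, since the $j$th term of \eqref{series} is supported in $[6j,\infty)$. The masses of $\mu|Y_{\Delta,a}(\mu t,t)|$ on these sets are also small when $\tau_0$ is small and $\tau_1$ is large. It remains to treat the range $\tau\coloneqq\mu t\in[\tau_0,\tau_1]$, where only the terms $j\le\tau_1/\mu$ contribute.

The measure $V*(\delta_L*\mathcal E_\rho)^j$ is a translated mixture of the gamma laws of orders $j$ and $j+1$. Let $\mathcal G_j$ be the Gaussian density with mean $2\pi j(1+\mu\Delta)$ and variance $j/\rho^2=4\pi\mu j$. By Stirling's formula and Scheff\'e's lemma, the distance in total variation between these two laws tends to $0$ as $j\to\infty$. By scaling, this is uniform in $\rho$ and $b$. So on our range we may replace $\chi$ by $\sum_{1\le j\le\tau_1/\mu}\mathcal G_j*\nu_a$, with an error $o(1/\mu)$ in total variation.

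In $\sum_j\mathcal G_j(t)$ all variances are at most $4\pi\tau_1$. Hence the terms whose mean is farther than $R$ from $t$ have a uniformly small sum when $R$ is large. For the other terms $2\pi\mu j=\tau+O(\mu)$, so their mean is $2\pi j+\Delta\tau+O(\mu)$ and their variance is $2\tau+O(\mu)$. Thus
\[
\sum_j\mathcal G_j(t)-\Gamma_\tau(t-\Delta\tau)\to0\qquad\text{uniformly for }\tau\in[\tau_0/2,\tau_1].
\]
The measure $\nu_a$ is supported in $[0,2\pi]$, so convolution with it changes $\tau$ only by $O(\mu)$. This proves the first limit.

The second limit follows from the first, because termwise integration of the Fourier series gives
\[
\Big|\int_0^t\mu Y_{\Delta,a}(\mu t',t')\,dt'\Big|\le C_a\sum_{k\ge1}\min\{k^{-2},\mu\}\to0.\qedhere
\]
\end{proof}

\subsection{Mixing the populations}

Inhibition forces the sensitivities $a$ to be non-negative. The next lemma shows that a mixture can nevertheless respond like a damped oscillator with the opposite sign. Let $\|Y\|_*=\frac1{2\pi}\int_0^\infty\!\int_0^{2\pi}|Y|\,d\theta\,d\tau$.

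\begin{lem}\label{l:mix}
For every $\beta\in(0,1)$ there are $\Delta_1<\dots<\Delta_J$ and non-negative $a_1,\dots,a_J\in\C_c^\infty(0,2\pi)$, with $a_J=0$, such that
\[
\Big\|\frac1J\sum_{i=1}^JY_{\Delta_i,a_i}+\beta e^{-\beta\tau}\cos\theta\Big\|_*\le4\beta .
\]
\end{lem}

\begin{proof}
Let $\mathcal K$ be the closure, for $\|\cdot\|_*$, of the finite sums of functions $Y_{\Delta,a}$ with $a\ge0$. It is a convex cone. Put $Z_\Delta=(\partial_\theta\Gamma_\tau)(\theta-\Delta\tau)$. Since $\int|\partial_\theta\Gamma_\tau|\,d\theta\le C\tau^{-1/2}e^{-\tau/2}$, the map $\Delta\mapsto Z_\Delta$ is bounded and continuous for $\|\cdot\|_*$.

If $a$ concentrates at $0$ with $\int sa\,ds=1$, then $Y_{\Delta,a}\to-Z_\Delta$, by continuity of translations in $L^1$. If $a$ concentrates at $2\pi$ with $\int(2\pi-s)a\,ds=1$, then $Y_{\Delta,a}\to Z_\Delta$. So $\mathcal K$ contains the closed linear span of the $Z_\Delta$.

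Given a real $\phi\in\C_c^\infty(1,\infty)$, Fourier inversion provides a real odd Schwartz function $\varpi$ with $\int\varpi(\Delta)\sin(\Delta\tau)\,d\Delta=\pi e^\tau\phi(\tau)$ for $\tau>0$. Then $\mathcal K$ contains
\[
\int_\R\varpi(\Delta)Z_\Delta\,d\Delta=\phi(\tau)\cos\theta+\sum_{k\ge2}k\,\phi(k\tau)e^{-k(k-1)\tau}\cos k\theta .
\]
The norm of the last sum is at most
\[
\sum_{k\ge2}\int_1^\infty|\phi(u)|e^{-(k-1)u}\,du=\int_1^\infty\frac{|\phi(u)|}{e^u-1}\,du\le\|\phi\|_\infty .
\]
Take for $\phi$ a cut-off of $-\beta e^{-\beta\tau}$, with $|\phi|\le\beta$ and $\int_0^\infty|\phi+\beta e^{-\beta\tau}|\,d\tau\le2\beta$. Then $-\beta e^{-\beta\tau}\cos\theta$ is within $3\beta$ of $\mathcal K$, hence within $4\beta$ of a finite sum. As $Y_{\Delta,a}$ is linear in $a$, we may merge the terms with equal $\Delta$, add a last term with $a_J=0$, and multiply every $a_i$ by $J$.
\end{proof}

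\subsection{Construction of the network}

We fix once and for all $\beta=1/400$ and the corresponding $J,\Delta_i,a_i$. We also fix two smooth non-decreasing functions: an odd $\varphi$ with $\varphi(X)=1$ for $X\ge1/100$, and $\Theta$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. Constants depending only on these objects are universal.

Let $b\in(0,1]$ be arbitrary. We take $\rho$ large, and then $\eta>0$ small depending only on $\rho$. Set
\[
L_i=2\pi(1+\mu\Delta_i)-1/\rho,\qquad\alpha=\eta/\mu,\qquad\zeta=\eta^2/(4\sigma^2).
\]
For $\rho$ large, $L_i\in[6,7]$ and all the $a_j$ are supported in $(0,L_1)$. Let $S_i=iB$, and let $L(S)$ be a smooth non-decreasing function with values in $[L_1,L_J]$ such that $L(S_i)=L_i$. We take $B$ so large that
\begin{equation}\label{B}
B>110\rho+1,\qquad110\rho\,\|L'\|_\infty\le\zeta,\qquad\sigma\|L'\|_\infty\le\mu\zeta .
\end{equation}

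\paragraph{Firing rate.} With $\Theta$ evaluated at $(s-L(S))/\zeta$, we define
\begin{equation}\label{p}
p(s,S)=\Theta\,\sigma+(1-\Theta)\Big[h(s)+\eta^2+\eta\sum_{j=1}^Ja_j(s)\Big(1-\varphi\Big(\frac{S-S_j}\alpha\Big)\Big)\Big].
\end{equation}
The bracket is at most $\sigma$, because $h\le\sigma-\rho$ and $\eta$ is small. Using \eqref{B}, we get
\begin{equation}\label{pbounds}
\eta^2\le p\le\sigma,\qquad p=\sigma\ \text{ for }s>8,\qquad-C\mu\le\partial_Sp\le0 .
\end{equation}

\paragraph{Input.} Let $\Omega_1,\dots,\Omega_J\subset(0,1)$ be disjoint closed intervals of length $(1-\eta)/J$. Let $S^0\colon[0,1]\to[S_1,S_J]$ be smooth and equal to $S_i$ on $\Omega_i$. We put
\[
L_x=L(S^0(x)),\qquad A^0(x)=A_{L_x}=1+O(\mu),\qquad I(x)=S^0(x)-A^0(x)\int_\Omega(A^0)^2dy>0 .
\]

\paragraph{Learning rule.} Let $N_\infty=1/(\pi b)$, $\gamma=(2\pi b)^3$ and $G(N,N')=\psi(N)\psi(N')$. Here $\psi$ is smooth, $\psi(N)=N$ on $[0,N_\infty]$, $0\le\psi'\le1$ and $|\psi|\le2N_\infty$.

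From now on $t$ denotes the fast time, so that the equation for $n$ has the form \eqref{lin}. We set $W=w/(2\pi b)$. As long as $A\le2$, that is $N\le N_\infty$, the last two equations of \eqref{sys} become
\begin{equation}\label{W}
S=I+\int_\Omega WA\,dy,\qquad\partial_tW=\varepsilon\big(-W+A(t,x)A(t,y)\big).
\end{equation}

\paragraph{Initial data.} Let $\xi=\beta\mu$ and $t_0=1/\xi$. On $[-t_0,0]$ we solve \eqref{lin}, starting from $n_{L_x}$, with the rate $p(s,S)$ and the prescribed stimulation
\begin{equation}\label{pre}
S(t,x)=S^0(x)+\alpha\cos t .
\end{equation}
Let $n^\circ\in\C_b(\Omega,L^1_s)$ be the density obtained at time $0$. We let $\mathcal O$ be the set of data with mass $g\equiv1$ such that
\[
\|n_0-n^\circ\|_{L^\infty_xL^1_s}<\eta^2,\qquad\|W_0-A^0\otimes A^0\|_\infty<\eta^2 .
\]
None of these objects depends on $\varepsilon$.

\subsection{The non-linear problem}

\begin{proof}[Proof of theorem \ref{t:osc}]
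In steps 1--6 we prove (a)--(d) for the network just defined, and in step 7 we match the prescribed $(p_*,p_\infty,s_*)$. We write $o(1)$ for a quantity that can be made arbitrarily small by taking $\rho$ large, and then $\eta$ and $\varepsilon$ small depending only on $\rho$. It is always uniform in $t\ge0$, $x$, $b$ and the data in $\mathcal O$.

\medskip\noindent\emph{Step 1: linear response.} Let $S'\in\R$ and let $S(t)$ be measurable, with $|S(t)-S'|\le110\rho$. Let $\tilde n$ solve \eqref{lin} with the rate $p(s,S(t))$, starting from $n_{L(S')}$. Its initial and boundary values are at most $\sigma$, so $\tilde n\le\sigma$. By \eqref{B} we have $|L(S(t))-L(S')|\le\zeta$, and hence
\[
p(s,S(t))=r_{L(S')}(s)+\eta\sum_ja_j(s)\Big(1-\varphi\Big(\frac{S(t)-S_j}\alpha\Big)\Big)+\tilde q,\qquad|\tilde q|\le\eta^2+\sigma\one_{\{|s-L(S')|\le2\zeta\}} .
\]
Thus $\int|\tilde q|\tilde n\,ds\le\eta^2+4\zeta\sigma^2=2\eta^2$, and lemma \ref{l:resp} applies to $\tilde n$.

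\medskip\noindent\emph{Step 2: the strength $\kappa$ and the limit system.} Take $S(t)\equiv S'$ in step 1 and let $t\to\infty$. We obtain $2\pi bF\le2$. By \eqref{pbounds} and the definitions of $\gamma$, $G$ and $\mathcal O$,
\begin{equation}\label{kb}
\kappa\le C\mu\,\big(b+b^3b^{-2}\big)\le Cb/\rho^2<1 .
\end{equation}
In particular \eqref{sys} is well-posed.

Since $p\ge h$ and $p=\sigma$ for $s>8$, the survival function $E$ of $p(\cdot,S)$ is at most $e^{-\sigma s}+be^{-\sigma(s-8)_+}$. So $\int sE\,ds\le Cb$, and the first inequality in \eqref{Fprime} gives $2\pi b|F'|\le C\mu$. For $\|W\|_\infty\le5$, the equation $A=2\pi bF(I+\int WA\,dy)$ therefore has a unique solution $A[W]$, with values in $[0,2]$, and it is $C\mu$-Lipschitz in $W$.

For $\rho$ large, $W\mapsto A[W]\otimes A[W]$ is thus $\frac12$-Lipschitz, with values in the ball of radius $4$. Its unique fixed point $W^*$ gives the unique stationary state. The limit system is the differential equation in \eqref{W} with $A=A[W]$. Its solution converges to $W^*$ at rate at least $\frac12$ in the original time, and $\bar S,\bar N,\bar n$ are Lipschitz functions of the kernel. This proves (b), and (a) for $\bar N$.

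\medskip\noindent\emph{Step 3: response of each population.} Consider the solution of \eqref{sys} with data in $\mathcal O$. We have $|W|\le16$ and $A\le2\pi\rho$, so $|S-S^0|\le110\rho$. Extend $S$ to $[-t_0,0)$ by \eqref{pre}, and let $\tilde n$ be as in step 1, with $S'=S^0(x)$ and starting time $-t_0$. Then $\tilde n(0)=n^\circ$. For $t\ge0$, $n$ and $\tilde n$ solve the same linear equation. Hence $\|n-\tilde n\|\le\eta^2$, and their normalized activities differ by at most $2\pi\rho\eta^2$. Put
\[
u(t,x)=\frac{A(t,x)-A^0(x)}\alpha,\qquad X(t)=\int_\Omega u(t,x)\,dx .
\]
Lemma \ref{l:resp} gives $|u|\le C_\rho$ on all of $\Omega$. Hence $A=1+o(1)\le2$, which completes the proof of (a) and justifies \eqref{W}.

Let $x\in\Omega_i$ and $\chi_i=\chi_{L_i,a_i}$. For $j\ne i$, the function $\varphi((S-S_j)/\alpha)$ is constant in time, by \eqref{B}. By the last limit in lemma \ref{l:res}, the constant terms contribute $o(1)$ to $u$. So lemma \ref{l:resp} gives
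\begin{equation}\label{u}
u(\cdot,x)=-\mu\chi_i*v_x+o(1),\qquad v_x(t)\coloneqq\varphi\Big(\frac{S(t,x)-S_i}\alpha\Big)\one_{\{t\ge-t_0\}} .
\end{equation}
In particular $|u|\le C$ on each $\Omega_i$, and $u=o(1)$ on $\Omega_J$.

\medskip\noindent\emph{Step 4: reduction to a scalar equation.} Let $\langle u\rangle(t)=\varepsilon\int_0^te^{-\varepsilon(t-t')}u(t')\,dt'$. As a function of $t'\in\R$, the weight in this average has total variation at most $2\varepsilon$. So delaying $v_x$ by a time $t''$ changes $\langle v_x\rangle$ by at most $2\varepsilon t''$. By lemma \ref{l:res},
\[
|\langle\mu\chi_i*v_x\rangle|\le\mu\big|\chi_i([0,\infty))\big|+2\varepsilon\mu\int t\,|\chi_i|(dt)\le o(1)+C\varepsilon/\mu .
\]
Thus $\langle u\rangle=o(1)$ on each $\Omega_i$. The rest of $\Omega$ has measure $\eta$, so it contributes at most $C_\rho\eta$ to the integrals of $|u|$ and $|\langle u\rangle|$. Solving the second equation of \eqref{W}, we find
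\[
W=A^0\otimes A^0+\alpha\big(\langle u\rangle\otimes A^0+A^0\otimes\langle u\rangle\big)+O(C_\rho\eta^2).
\]
By the definition of $I$, for $x\in\Omega_i$ and $t\ge0$,
\[
\frac{S-S_i}\alpha=A^0(x)\int A^0\big(u+\langle u\rangle\big)dy+\langle u\rangle(t,x)\int(A^0)^2dy+O(C_\rho\eta)=X(t)+o(1).
\]
Define $v(t)=\varphi(X(t))$ for $t\ge0$, $v(t)=\varphi(\cos t)$ on $[-t_0,0)$, and $v=0$ before. Since $\varphi$ is Lipschitz, $v_x=v+o(1)$. Integrating \eqref{u} in $x$, we obtain
\[
X=-\frac\mu J\sum_{i=1}^J\chi_i*v+o(1).
\]

Let $Y$ be the function estimated in lemma \ref{l:mix}. It is continuous for $\tau>0$, periodic in $\theta$, and dominated by an integrable function of $\tau$. Therefore $\mu\int_0^\infty|Y(\mu t,t)|\,dt\to\|Y\|_*\le1/100$ as $\mu\to0$. By lemma \ref{l:res}, the measure $-\frac\mu J\sum_i\chi_i$ is then within $1/100+o(1)$ of $\xi e^{-\xi t}\cos t\,dt$ in total variation. We conclude that
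\begin{equation}\label{z}
|X(t)-\re z(t)|\le\frac1{50}\quad\forall t\ge0,\qquad\text{where }z(t)\coloneqq\xi\int_{-t_0}^te^{(\ii-\xi)(t-t')}v(t')\,dt' .
\end{equation}

\medskip\noindent\emph{Step 5: the oscillation persists.} We have $z'=(\ii-\xi)z+\xi v$ and $|z|\le1$. Hence
\begin{equation}\label{rot}
\big|z(t')-e^{\ii(t'-t)}z(t)\big|\le4\pi\xi\qquad\text{for }t\le t'\le t+2\pi .
\end{equation}
Since $\varphi(\cos t)\cos t\ge|\cos t|-0.01$, we also have
\[
\re z(0)\ge(1-e^{-1})\Big(\frac2\pi-0.01\Big)+o(1)>\frac14 .
\]
For $t\ge0$, \eqref{z} shows that $v=\operatorname{sign}(\re z)$ whenever $|\re z|\ge0.03$. So in all cases $v\re z\ge|\re z|-0.06$. We integrate $\frac d{dt}|z|^2=2\xi(v\re z-|z|^2)$ over one period and use \eqref{rot}. With $R=|z(t)|$, this gives
\[
|z(t+2\pi)|^2-R^2\ge4\pi\xi\Big(\frac2\pi R-R^2-0.06-12\pi\xi\Big).
\]
For $R\in[\frac14,\frac12]$ we have $\frac2\pi R-R^2>0.068$, so the right-hand side is positive when $\rho$ is large. For $R>\frac12$, \eqref{rot} gives $|z(t+2\pi)|\ge\frac14$. By induction $|z(2\pi j)|\ge\frac14$ for all integers $j\ge0$, and so $|z(t)|\ge\frac15$ for all $t\ge0$.

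By \eqref{z} and \eqref{rot}, on every interval of length $2\pi$ the function $X$ is within $0.03$ of a sinusoid of period $2\pi$ and amplitude at least $\frac15$. Hence
\begin{equation}\label{osc}
\frac1{2\pi}\int_t^{t+2\pi}|X(t')-a|\,dt'\ge\frac2{5\pi}-0.03>\frac1{12}\qquad\forall t\ge0,\ a\in\R .
\end{equation}
As $\int N\,dx$ differs from $\alpha X/(2\pi b)$ by a constant, this proves (c), with $T_0=2\pi$.

\medskip\noindent\emph{Step 6: the learned kernel.} Let $W'(x,y)=w_1(x)w_2(y)$ be integrable. Choose $c_1,c_2$ with $c_1^2+c_2^2=1$ so that $\phi=c_1+c_2\one_{\Omega_J}/|\Omega_J|$ satisfies $\iint W'\phi(x)\phi(y)\,dx\,dy=0$; it is enough that $\int\phi\,w_1=0$. We have $\|\phi\|_{L^1}^2\le2$ and $\|\phi\|_\infty\le C$. By step 3, the function $Q(t)=\int\phi A\,dx$ satisfies both
\[
Q=c_1+c_2+o(1)\qquad\text{and}\qquad Q=\int\phi A^0\,dx+\alpha\big(c_1X+o(1)\big).
\]
If $|c_1|<\frac12$, the first relation gives $|Q|\ge\frac14$. If $|c_1|\ge\frac12$, we use the second one and \eqref{osc}. In both cases the mean of $|Q|$ on every interval of length $2\pi$ is at least $\alpha/30$. For $\varepsilon t\ge1$ and $\varepsilon\le1/(4\pi)$, disjoint intervals of this length cover at least half of $[t-1/\varepsilon,t]$. So \eqref{W} gives
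\[
\iint(W(t)-W')\,\phi(x)\phi(y)\,dx\,dy\ge-2\eta^2+\varepsilon\int_0^te^{-\varepsilon(t-t')}Q(t')^2\,dt'\ge\alpha^2\Big(\frac1{1800\,e}-2\mu^2\Big).
\]
Thus $\|W(t)-W'\|_{L^1_{x,y}}\ge c\alpha^2$, which proves (d).

\medskip\noindent\emph{Step 7: choice of the parameters.} We have found a universal $\rho_0$ such that for every $\rho\ge\rho_0$, some $\eta=\eta(\rho)$ and every $b\in(0,1]$, the network satisfies (a)--(d), \eqref{pbounds} and \eqref{kb}. For $\ell>0$, the change of units
\begin{equation}\label{units}
(s,\varepsilon,w)\mapsto(s,\varepsilon,w)/\ell,\qquad(p,n,N)\mapsto\ell\,(p,n,N),\qquad\gamma\mapsto\gamma/\ell^3,\qquad G\mapsto\ell^2G(\cdot/\ell,\cdot/\ell)
\end{equation}
preserves system \eqref{sys}, the Hebbian form of $G$, and the numbers $\kappa$, $p_\infty/p_*$ and $p_\infty s_*$. We distinguish two cases.

If $(p_\infty s_*)^2\ge\Lambda/2$, we choose units in which $s_*=8$, and we take $b=1$ and $\rho=p_\infty$. For $\Lambda_0$ large we have $\rho\ge\rho_0$. Then \eqref{pbounds} implies \eqref{H}, and $\kappa\le C/\rho^2\le C/\Lambda$.

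Otherwise $p_\infty/p_*\ge\Lambda/2$. We take $\rho=\rho_0$, so that $\eta$ is universal, and we choose units in which $p_*=\eta^2$. Let $b=\rho_0/p_\infty=\rho_0\eta^{-2}p_*/p_\infty$, which is at most $1$ for $\Lambda_0$ large. Then $p_*\le p\le p_\infty$ by \eqref{pbounds}, and $\kappa\le Cb\le C/\Lambda$.

Increasing $\Lambda_0$ so that $C/\Lambda_0<1$ completes the proof.
\end{proof}

\begin{rmk}
By \eqref{units} we can arrange that $\varepsilon_0=1$ without changing $\kappa$, $p_\infty/p_*$ or $p_\infty s_*$. So the oscillations also occur in the unscaled system of \cite{ST}. The choice $s_*=0$ is allowed, and $\mathcal O$ contains smooth densities with compact support in $s$. Hence the slow learning theorem of \cite{ST} becomes false if its smallness assumption is replaced by inhibition.
\end{rmk}

\begin{rmk}
The rate \eqref{p} is inhibitory and bounded below by a positive constant. By \cite[Theorem 1.1]{PRS}, every homogeneous network with this rate, a constant input and a fixed non-negative connectivity converges to equilibrium. The oscillation is thus an effect of the spatial structure.
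\end{rmk}

\section{Perspectives}

Theorems \ref{t:conv}, \ref{t:slow} and \ref{t:osc} give the order of the threshold in the class \eqref{H}, but the constants $c$ and $C$ are far apart. It would be interesting to find their best values as $\Lambda\to\infty$, and to determine the threshold among rates that increase with $s$.

Our example needs an input that depends on position. It does not decide whether an inhibitory Hebbian network with constant $I$ and $g$ becomes spatially homogeneous, and it says nothing about the particular rate $\one_{\{s>S\}}$ simulated in \cite{ST}.

Finally, part (d) of theorem \ref{t:osc} shows that beyond the threshold a correct slow learning limit must keep track of the correlations of the fast activity. Deriving an averaged equation for $w$ in that regime is a natural next question.

\end{document}
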